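\documentclass[runningheads]{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{fullpage}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Multiagent Learning for Competitive Opinion and Influence Maximization:
A Tight 1/3-Approximation for First-Contact Seeding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight 1/3-Approximation for First-Contact Seeding Games}
\institute{}
\maketitle

\begin{abstract}
Two campaigns place $k$ and $r$ seeds in a social network. How much influence can the first
guarantee in polynomial time, when her rival knows her mixed strategy and is computationally
unbounded? We study this for expressed opinion control in the Friedkin--Johnsen model and for
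competitive independent cascades. Several seeds may share a target, and a contested target is
split in proportion to its seeds. On every network and for all budgets (given in unary), two
no-regret learners playing a convex-concave surrogate game produce a strategy that guarantees
$1/3-\epsilon$ of the maximin influence. The same algorithm can instead secure a share
$1-\frac{r}{k}(1-e^{-k/r})-\epsilon$ of the two campaigns' combined influence. For equal budgets
this is $1/e-\epsilon$, whereas an unbounded player secures $1/2$. Unless
$\mathrm{NP}=\mathrm{RP}$, both the ratio $1/3$ and this share are optimal for cascades, and for
opinion control in which targets may be groups of nodes.
\end{abstract}

\section{Introduction}
In DeGroot's model of opinion formation~\cite{degroot}, people repeatedly average the opinions
around them. Friedkin and Johnsen~\cite{friedkin} anchored each person to an internal opinion, so
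that disagreement can persist, and Bindel et al.~\cite{bindel} studied the limit as the Nash
equilibrium of a game. Gionis et al.~\cite{gionis} asked which $k$ expressed opinions a campaign
should fix in order to raise the sum of all opinions the most. As in influence
maximization~\cite{kkt}, the objective is submodular, and the greedy algorithm is a
$(1-1/e)$-approximation.

Greedy seeding still works against a rival whose seeds are known~\cite{bharathi,boyd}. A campaign
that must commit first, or that cannot observe its rival, needs a \emph{maximin} strategy
instead. Chen, Lu, Lin and Fu~\cite{chen} proposed to find such strategies by simulating
no-regret learners, for a game in which both players shift internal opinions. They set aside the
competitive form of expressed opinion control, and listed unequal budgets as an open direction.
We take up both, and our results also cover the competitive cascades of Bharathi et
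al.~\cite{bharathi}.

The usual reduction from minimax strategies to learning meets an obstacle here. It needs the
rival's best response, which is NP-hard to compute. A $(1-1/e)$-approximate response is not
enough: the simulated rival may take $63\%$ of the population while the real one takes nearly all
of it. We are not aware of any earlier polynomial-time constant-factor approximation of the
maximin strategy in either model.

\subsubsection{Our Results: Optimal Guarantees for Efficient Players.}
The max player has $k$ seeds and the min player has $r$. A contested target is split in proportion
to the seeds on it, as in Goyal and Kearns~\cite{goyal}. A player's \emph{influence} is the weight
of her seeds in the average equilibrium opinion, or the expected fraction of nodes that adopt her
product. One algorithm, run with different parameters, gives the following guarantees against
every allocation of the rival, up to an arbitrarily small $\epsilon$.
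\begin{enumerate}
\item It obtains $1/3$ of the maximin influence for all budgets, and $2/5$ of it for equal budgets
(Theorem~\ref{thm:main}).
\item It obtains a share $\psi(k/r)$ of the two players' combined influence
(Theorem~\ref{thm:share}), where
\[\psi(\lambda)=1-\frac{1-e^{-\lambda}}{\lambda},\qquad\text{so that }\psi(1)=1/e.\]
\item For the sum of expressed opinions with arbitrary internal opinions, it gives a strategy pair
whose duality gap is at most $1/e$ of the range of the objective (Theorem~\ref{thm:general}).
\end{enumerate}
Unless $\mathrm{NP}=\mathrm{RP}$, none of the constants $1/3$, $\psi(k/r)$ and $1/e$ can be
improved (Theorem~\ref{thm:hard}). Thus competition lowers the approximation threshold of
influence maximization from $1-1/e$ to exactly $1/3$. The bound $1/3$ holds even for $k=1$, where
the max player's own best response can be found by enumeration. The hardness results are for
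cascades in which single nodes are seeded, and for opinion control in which a seed reaches a group
of nodes. We do not prove them for opinion control on single nodes.

The algorithm simulates a rival who is \emph{stronger} than the real one: her seeds are fractional
and never overlap wastefully. The max player's seeds are made \emph{weaker}, by treating them as a
Poisson process. The resulting game is convex-concave, so it can be learned. To show that it keeps
a third of the true value, we let each player imitate the other. The real rival can copy the
optimal strategy, which limits what that strategy earns from any one person. The max player can
copy the fractional rival, which earns a fixed amount from everyone that the rival covers.

\subsubsection{Related Work}

\paragraph{Competitive Influence Maximization.}
Best responses and the price of anarchy are studied in~\cite{bharathi,goyal,he:poa}. Janssen and
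Vautour~\cite{janssen} study maximin strategies for one seed per player, under a different tie
rule. They solve complete trees, solve spiders asymptotically, and give a heuristic for other
trees. Tsai et al.~\cite{tsai} use double-oracle methods for influence blocking, without a
polynomial time bound. Wilder and Vorobeychik~\cite{wilder} use online learning in a game on media
channels; when channels overlap, their defender exceeds her budget by a logarithmic factor.

\paragraph{Robust Submodular Maximization.}
Against an explicit list of scenarios, a ratio $1-1/e-\epsilon$ is possible with mixed
strategies~\cite{krause} or with extra seeds~\cite{he:robust}. Our rival chooses among
exponentially many scenarios, and Theorem~\ref{thm:hard} shows that this changes the answer.

\paragraph{Stable Lotteries.}
When voters have complete rankings, some lottery over $k$ candidates wins a share $k/(k+1)$
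against every single candidate~\cite{cheng,charikar}; see~\cite{cai:stable} for a generalization.
The imitation argument comes from this literature. Against $r$ arbitrary candidates, subadditivity
gives the share $1-r/(k+1)$, which is only $1/(k+1)$ for equal budgets. Cai and
Zheng~\cite{cai:zheng} obtain $k/(k+r)$ from a convex-concave game, provided that the opponent
draws her $r$ candidates independently from one distribution. Our rival is unrestricted.

\paragraph{Tools.}
Poisson rounding was used by Dughmi et al.~\cite{dughmi} to make coverage objectives concave. Our
learners perform stochastic mirror descent~\cite{nemirovski}. The hardness proofs start from
Feige's theorem~\cite{feige}, in the form given by Ezra et al.~\cite{ezra}. The bound on the share
is a Poisson threshold of the kind found for concave coverage by Barman et al.~\cite{barman}. The
pruning step in the proof of the bound $1/3$ is in the style of work on membership-comparable
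sets~\cite{sivakumar}.

\section{Preliminaries}
We define one game that contains both network models in Sect.~\ref{sec:game}, and the measures of
performance in Sect.~\ref{sec:measure}. We write $v_+=\max\{v,0\}$. Real arithmetic and sampling
are carried out to polynomially many bits, and the exponentially small errors are absorbed into
$\epsilon$ and $\delta$.

\subsection{Competitive Seeding}\label{sec:game}
\begin{definition}
A \emph{first-contact game} consists of a set $A$ of $N\geq2$ targets, budgets $k,r\geq1$ given in
unary, and a distribution over pairs $(\pi,d)$. Here $\pi=(a_1,\ldots,a_m)$ is a list of $m\geq0$
distinct targets, and $d\in[0,1]$ is a default payoff. The pure strategies of the min player and
the max player are
\[\mathcal{X}=\{\x\in\mathbb{Z}_{\geq0}^A:\|\x\|_1\leq r\},\qquad
\mathcal{Y}=\{\y\in\mathbb{Z}_{\geq0}^A:\|\y\|_1\leq k\}.\]
If $a$ is the first target of $\pi$ with $x_a+y_a>0$, the max player receives $y_a/(x_a+y_a)$. If
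there is no such target, she receives $d$. Her expected payoff is $u(\x,\y)$.
\end{definition}
The payoff is nondecreasing in $\y$ and nonincreasing in $\x$. The max player's \emph{influence}
$I(\x,\y)$ is her payoff when $d$ is replaced by $0$. The min player's influence is $I(\y,\x)$.
The \emph{combined influence} $C(\x,\y)=I(\x,\y)+I(\y,\x)$ is the probability that the list
contains a seed. These functions extend to mixed strategies by taking expectations.

\paragraph{Opinion Games.}
Take a directed graph on $n$ nodes, with weights $w_{ij}\geq0$ and internal opinions
$s_i\in[-1,1]$. Assume that every node has a path of positive weights to a node $j$ with
$w_{jj}>0$. The nodes are partitioned into targets, which may be thought of as audiences.
Singleton targets give the setting of~\cite{gionis}. Each node of a seeded target $a$ has its
expressed opinion fixed at $(y_a-x_a)/(y_a+x_a)$. Every other node satisfies
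\[z_i=\frac{w_{ii}s_i+\sum_{j\neq i}w_{ij}z_j}{w_{ii}+\sum_{j\neq i}w_{ij}}.\]

Consider the walk that moves from $i$ to $j\neq i$ with probability proportional to $w_{ij}$, and
stops at $i$ with probability proportional to $w_{ii}$. For the walk started at $i$, record the
first fixed opinion that it meets, or the internal opinion where it stops if it meets none. Then
$z_i$ is the expectation of the recorded value~\cite{gionis}. Now start the walk at a uniformly
random node. Let $\pi$ list the targets in order of first visit, and let $d=(1+s_j)/2$ if the walk
stops at $j$. Then
\[\sum_i z_i=n\,\bigl(2u(\x,\y)-1\bigr).\]
In particular, if all internal opinions are $-1$, the sum is $n(2I-1)$. The pair $(\pi,d)$ can be
sampled in polynomial time even if the walk is long, because the distribution of the next new
node, or of the stopping point, solves a linear system.

\paragraph{Cascade Games.}
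In the model of~\cite{bharathi}, the targets are the $n$ nodes of a directed graph. Independently,
each edge is live with a given probability and has an exponential delay of mean $1$. A seeded node
$a$ adopts the max player's product with probability $y_a/(x_a+y_a)$, and the min player's product
otherwise. Every other node adopts the first product that reaches it along live edges. Choose a
uniformly random node, let $\pi$ list the nodes that reach it in order of total delay, and let
$d=0$. Then $nI(\x,\y)$ is the max player's expected number of adopters.

We call opinion games and cascade games \emph{network games}. In both, every target heads the list
with probability at least $1/n$. Hence
\begin{equation}\label{eq:floor}
C(\x,\y)\geq\frac1n\quad\text{and}\quad u(\x,\y)\geq I(\x,\y)\geq\frac1{n(r+1)}
\qquad\text{whenever }\y\neq\mathbf{0}.
\end{equation}
Our algorithmic results use only \eqref{eq:floor} and the ability to sample $(\pi,d)$.

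\paragraph{Online Linear Optimization.}
Let $\Delta_b=\{\x\in\mathbb{R}_{\geq0}^A:\|\x\|_1=b\}$. Given loss vectors
$\ell^{(1)},\ell^{(2)},\ldots$, the multiplicative-weights learner plays the point
$\x^{(t)}\in\Delta_b$ with $x^{(t)}_a\propto\exp(-\eta\sum_{t'<t}\ell^{(t')}_a)$.
\begin{theorem}[Theorem 2.2 of \cite{cbl}]\label{thm:hedge}
If all losses lie in a fixed interval of length $1$ and $\eta=\sqrt{8\ln N/T}$, then
$\sum_{t=1}^T\langle\ell^{(t)},\x^{(t)}-\x\rangle\leq b\sqrt{(T\ln N)/2}$ for every
$\x\in\Delta_b$.
\end{theorem}

\subsection{Performance Measures}\label{sec:measure}
For a mixed strategy $\mu$ of the max player, let $\Safe(\mu)=\min_{\x\in\mathcal{X}}I(\x,\mu)$.
The \emph{maximin influence} is $\OPT=\max_\mu\Safe(\mu)$. Similarly,
$\val(u)=\max_\mu\min_{\x\in\mathcal{X}}u(\x,\mu)$.

We say that $\mu$ \emph{secures the share} $p$ if $I(\x,\mu)\geq p\,C(\x,\mu)$ for all
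$\x\in\mathcal{X}$. When $k=r$, some strategy secures the share $1/2$, because the skew-symmetric
game $I(\x,\y)-I(\y,\x)$ has value $0$. The \emph{duality gap} of a pair $(\nu,\mu)$ of mixed
strategies is $\max_{\y\in\mathcal{Y}}u(\nu,\y)-\min_{\x\in\mathcal{X}}u(\x,\mu)$.

An \emph{efficient player} is a randomized polynomial-time algorithm that reads a network game and
outputs an allocation. Its mixed strategy is the distribution of its output.

\section{Randomized Algorithm for the Maximin Strategy}\label{sec:alg}
Fix $(\pi,d)$ with $\pi=(a_1,\ldots,a_m)$, and let target $a_j$ occupy the time interval
$[j-1,j]$. For $t\in[0,m]$, put $c_{a_j}(t)=\min\{1,(t-j+1)_+\}$, and put $c_a(t)=0$ for
$a\notin\pi$. For real vectors $\x,\y\geq\mathbf{0}$, the amounts of seed met by time $t$ are
\[X(t)=\sum_a c_a(t)x_a,\qquad Y(t)=\sum_a c_a(t)y_a.\]
For times $\tau,\tau'\in[0,m]\cup\{\infty\}$, define
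\[W(\tau,\tau')=\begin{cases}1&\text{if }\tau'<\tau,\\
d&\text{if }\tau=\tau'=\infty,\\0&\text{otherwise.}\end{cases}\]
This function is nondecreasing in $\tau$ and nonincreasing in $\tau'$.

Let $R(v)=\min\{1,v\}$ and $P(v)=1-e^{-v}$. For $F,F'\in\{R,P\}$, let
$g^{FF'}_{\pi,d}(\x,\y)=\E[W(\tau,\tau')]$, where $\tau$ and $\tau'$ are independent and
\[\Pr[\tau\leq t]=F(X(t)),\qquad\Pr[\tau'\leq t]=F'(Y(t))\qquad(0\leq t\leq m).\]
Our \emph{surrogate} is $g_{\pi,d}=g^{RP}_{\pi,d}$, and $g=\E[g_{\pi,d}]$. Neither time has an
atom in $[0,m]$. Conditioning on $\tau'$ and on $\tau$, respectively, gives
\begin{align}
g_{\pi,d}(\x,\y)&=\int_0^m(1-X(t))_+\,\mathrm{d}P(Y(t))+d\,(1-X(m))_+\,e^{-Y(m)}\label{eq:g1}\\
&=1-\int_0^m e^{-Y(t)}\,\mathrm{d}R(X(t))-(1-d)(1-X(m))_+\,e^{-Y(m)}.\label{eq:g2}
\end{align}
By \eqref{eq:g1}, the surrogate is convex and nonincreasing in $\x$. By \eqref{eq:g2}, it is
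concave and nondecreasing in $\y$. It is also continuous, so the minimax theorem gives
\[\val(g):=\max_{\y\in\Delta_k}\min_{\x\in\Delta_r}g(\x,\y)
=\min_{\x\in\Delta_r}\max_{\y\in\Delta_k}g(\x,\y).\]

For $\y\in\Delta_k$, let $\mu_\y$ be the mixed strategy that draws $k$ seeds independently from
the distribution $\y/k$. The surrogate never overestimates its payoff (Appendix~\ref{app:round}).
\begin{lemma}\label{lem:round}
For all $\x\in\mathcal{X}$ and $\y\in\Delta_k$, we have $u(\x,\mu_\y)\geq g(\x,\y)$.
\end{lemma}

\subsection{Simulating the Play of Two Multiplicative-Weights Learners}
\paragraph{Algorithm Design.}
Formulas \eqref{eq:g1} and \eqref{eq:g2} give the following subgradient in $\x$ and gradient in
$\y$:
\begin{align*}
(\partial_\x g_{\pi,d})_a&=-\int_0^m c_a(t)\,\mathbf{1}[X(t)<1]\,\mathrm{d}P(Y(t))
-d\,c_a(m)\,\mathbf{1}[X(m)<1]\,e^{-Y(m)}\ \in[-1,0],\\
(\nabla_\y g_{\pi,d})_a&=\int_0^m c_a(t)\,e^{-Y(t)}\,\mathrm{d}R(X(t))
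+(1-d)\,c_a(m)\,(1-X(m))_+\,e^{-Y(m)}\ \in[0,1].
\end{align*}
Both vanish off the list. The integrals have closed forms, since $X$ and $Y$ are piecewise linear.
In an opinion game, each round of Algorithm~\ref{alg:main} uses one random walk.

\begin{algorithm}[ht]
\caption{Randomized algorithm for the max player's strategy}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $T=\lceil9(k+r)^2\epsilon^{-2}\ln(2N/\delta)\rceil$ and
$\eta=\sqrt{8\ln N/T}$.
\STATE Let $\x^{(1)}\in\Delta_r$ and $\y^{(1)}\in\Delta_k$ be uniform.
\FOR{$t=1$ to $T$}
\STATE Sample $(\pi,d)$, and evaluate $\partial_\x g_{\pi,d}$ and $\nabla_\y g_{\pi,d}$ at
$(\x^{(t)},\y^{(t)})$.
\STATE Define $\x^{(t+1)}\in\Delta_r$ by
$x_a^{(t+1)}\propto x_a^{(t)}\exp(-\eta(\partial_\x g_{\pi,d})_a)$.
\STATE Define $\y^{(t+1)}\in\Delta_k$ by
$y_a^{(t+1)}\propto y_a^{(t)}\exp(\eta(\nabla_\y g_{\pi,d})_a)$.
\ENDFOR
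\STATE Output $\mu=\mu_{\bar\y}$, where $\bar\y=\frac1T\sum_{t=1}^T\y^{(t)}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pro:learn}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
$u(\x,\mu)\geq\val(g)-\epsilon$ for all $\x\in\mathcal{X}$.
\end{proposition}
The proof is in Appendix~\ref{app:learn}. The guarantee holds even if the rival sees $\bar\y$.

\subsection{Maximin Strategy Analysis}\label{sec:analysis}
It remains to compare $\val(g)$ with the real game. Write $\rho=r/k=q+\theta$, with $q$ an integer
and $0\leq\theta<1$, and put
\[\sigma=\frac{1-\theta}{q+1}+\frac{\theta}{q+2}.\]
For a vector $\y$, let $\y(\pi)=\sum_{a\in\pi}y_a$. The next two lemmas are the two imitation
arguments. They are proved in Appendix~\ref{app:copy}.

\begin{lemma}[The min player imitates]\label{lem:upper}
Let $\mu$ be a mixed strategy that always uses $k$ seeds, and let $\y^*\in\Delta_k$ be its mean.
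Then $\Safe(\mu)\leq\E_\pi[\min\{\sigma,\y^*(\pi)\}]$.
\end{lemma}

\begin{lemma}[The max player imitates]\label{lem:lower}
For all $(\pi,d)$, all vectors $\x,\y^*\geq\mathbf{0}$, and all $\alpha>0$ and $\beta\geq0$,
\[g_{\pi,d}(\x,\alpha\x+\beta\y^*)\geq
\min\bigl\{\psi(\alpha),\ 1-(1-d)e^{-\beta\y^*(\pi)}\bigr\}.\]
\end{lemma}

The two bounds have the same shape. When $d=0$ and $r\gg k$, they are roughly
$\min\{k/r,\y^*(\pi)\}$ and $\min\{\alpha/2,\beta\y^*(\pi)\}$. Spending two thirds of the budget
on imitation means $\alpha=2k/(3r)$ and $\beta=1/3$, and this recovers one third of each term.
Appendix~\ref{app:main} carries out the calculation for all budgets, and proves the following
three theorems. In each, the running time is polynomial in the size of the game, $1/\epsilon$ and
$\log(1/\delta)$, and the success probability is at least $1-\delta$.

\begin{theorem}\label{thm:main}
In every network game, one can compute a mixed strategy $\mu$ with
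$\Safe(\mu)\geq(1/3-\epsilon)\OPT$. If $k=r$, the factor is $2/5-\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:share}
In every network game, one can compute a mixed strategy that secures the share
$\psi(k/r)-\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:general}
In every network game, including opinion games with arbitrary internal opinions, one can compute a
pair $(\nu,\mu)$ with duality gap at most $1/e+\epsilon$ and with
\[\min_{\x\in\mathcal{X}}u(\x,\mu)\geq\Bigl(\frac{k}{2(k+r)}-\epsilon\Bigr)\val(u).\]
\end{theorem}

For equal budgets, the players need not be able to put several seeds on one target
(Appendix~\ref{app:sets}).
\begin{proposition}\label{pro:sets}
If $k=r\leq N$, then Theorems~\ref{thm:main}--\ref{thm:general} also hold for the game in which
each player may put at most one seed on each target.
\end{proposition}

\section{Optimality among Efficient Players}\label{sec:hard}
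\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\neq\mathrm{RP}$ and fix $\epsilon>0$. Each of the following holds for the
class of cascade games, and for the class of opinion games with arbitrary partitions into targets.
\begin{enumerate}
\item[(a)] No efficient player always achieves $\Safe(\mu)\geq(1/3+\epsilon)\OPT$, even when
$k=1$.
\item[(b)] For each fixed rational $\lambda>0$, no efficient player secures the share
$\psi(\lambda)+\epsilon$ in all games with $k=\lambda r$.
\item[(c)] No pair of efficient players always has duality gap at most $1/e-\epsilon$.
\end{enumerate}
\end{theorem}

An \emph{$r$-system} is a family of subsets of a finite universe, each containing exactly a $1/r$
fraction of the elements. It is \emph{perfect} if $r$ of its sets cover the universe; these sets
then form a partition. It is \emph{$\gamma$-poor} if, for every $\beta\geq0$, any $\beta r$ or
fewer of its sets cover at most a $1-e^{-\beta}+\gamma$ fraction of the universe.

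\begin{theorem}[\cite{feige}; Proposition 3.2 of \cite{ezra}]\label{thm:feige}
For each fixed $\gamma\in(0,1/e)$, a polynomial-time reduction maps every Boolean formula to an
integer $r$ and an $r$-system. The system is perfect if the formula is satisfiable, and
$\gamma$-poor otherwise.
\end{theorem}
The statement in~\cite{ezra} covers all $\beta$ up to any constant, and the condition is vacuous
for $\beta\geq\ln(1/\gamma)$. We may multiply $r$ by any polynomially bounded integer by taking
disjoint copies. This preserves perfection, and it preserves $\gamma$-poorness because
$1-e^{-\beta}$ is concave.

By the next lemma, proved in Appendix~\ref{app:embed}, it is enough to construct distributions
over lists. We write $\x|_A$ for the restriction of $\x$ to $A$.
\begin{lemma}\label{lem:embed}
Suppose that lists over $A$ can be sampled in polynomial time, and let $I$ be their influence
function. In time polynomial also in $N$, $k+r$ and $1/\xi$, one can construct a cascade game, or
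an opinion game with all internal opinions $-1$, with target set $A'\supseteq A$ and influence
function $I'$, such that the following holds with probability at least $1-\xi$. For all
allocations $\x,\y$ on $A'$ with at most $k+r$ seeds in total,
\[|I'(\x,\y)-I(\x|_A,\y|_A)|\leq\xi.\]
\end{lemma}

\subsection{Hiding the Good Targets}
For part (a), it would not suffice to show that $\OPT$ is hard to approximate, since a player can
play well without knowing her guarantee. We construct a game in which the \emph{location} of a
good seed reveals which of several set systems is perfect.

Let $A_1,\ldots,A_J$ be $r$-systems on separate universes, and let $k=1$. The targets are the sets
of these systems, together with new groups $B_1,\ldots,B_J$ of $r^2$ targets each. Put
$B=\bigcup_jB_j$. Independently for each $j$, choose a uniformly random element of the $j$th
universe. The \emph{layer} $L_j$ lists the sets of $A_j$ that contain this element, in random
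order. All random orders are uniform and independent. There are three kinds of lists.
\begin{itemize}
\item The \emph{main list} has weight $1$. It consists of the $J$ layers in random order, followed
by all of $B$ in random order.
\item For each $i\leq J$, the $i$th \emph{signal list} has weight $1/r$. It consists of the layers
$L_j$ with $j\neq i$, followed by $B_i$ in random order.
\item For each $b\in B$, the \emph{private list} $(b)$ has weight $1/(2r)$.
\end{itemize}
We choose among these in proportion to weight. The total weight is $Z=1+J/r+Jr/2$, and we use the
scaled influence $\hat I=rZ\cdot I$.

\begin{lemma}\label{lem:gadget}
Suppose that $A_i$ is perfect and that all other systems are $\gamma$-poor, where $3J\gamma<1$.
Let $\x^*$ put one seed on each set of a partition in $A_i$. Then:
\begin{enumerate}
\item[(i)] every mixed strategy $\mu$ satisfies $\hat I(\x^*,\mu)\leq\frac12+\frac Jr+\mu(B_i)$,
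where $\mu(B_i)$ is the probability that $\mu$ seeds a target of $B_i$;
\item[(ii)] $rZ\cdot\OPT\geq\frac32-3J\gamma-\frac3r$.
\end{enumerate}
\end{lemma}
Against $\x^*$, every target outside $B_i$ earns about $1/2$. A target in $B_i$ earns one more
unit from the $i$th signal list, which $\x^*$ leaves open. The min player can move seeds to defend
that list, but she then uncovers enough of the main list to cancel the benefit. So any strategy
that beats $1/3$ must visit $B_i$ with constant probability. The lemma is proved in
Appendix~\ref{app:gadget}, and Theorem~\ref{thm:hard} in Appendix~\ref{app:hard}.

\section{Discussions and Future Work}
Three questions remain. First, in opinion games with singleton targets, the lists come from a
Markov chain on the targets themselves. Our hard instances do not have this form, so a ratio above
$1/3$ may be possible there. Second, the instances for the bound $1/3$ have $r\gg k$, and we do not
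know the optimal approximation ratio for a fixed value of $r/k$. Third, with arbitrary internal
opinions, the multiplicative guarantee of Theorem~\ref{thm:general} decays as $r/k$ grows, and we
have not determined the best rate.

\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Fix $(\pi,d)$. Give each seed on $a_j$ an independent uniform \emph{time} in $[j-1,j]$, and give
each seed off the list the time $\infty$. Let $\tau$ and $\tau'$ be the earliest times of the min
player and the max player, with $\min\emptyset=\infty$. If $a$ is the first seeded target of
$\pi$, the earliest seed is uniform among the $x_a+y_a$ seeds on $a$. So the payoff on this list
is $\E[W(\tau,\tau')]$.

A seed on $a$ has time at most $t$ with probability $c_a(t)$. For a pure $\x$, the union bound
gives $\Pr[\tau\leq t]\leq R(X(t))$. Under $\mu_\y$, each of the $k$ independent seeds has time at
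most $t$ with probability $Y(t)/k$, so
\[\Pr[\tau'\leq t]=1-(1-Y(t)/k)^k\geq P(Y(t)).\]
Thus $\tau$ is stochastically later than in the surrogate, and $\tau'$ is stochastically earlier.
They are independent, so the monotonicity of $W$ gives
$\E[W(\tau,\tau')]\geq g_{\pi,d}(\x,\y)$. Now average over $(\pi,d)$. \qed

\section{Proof of Proposition~\ref{pro:learn}}\label{app:learn}
Let $\mathbf{p}_t$ and $\mathbf{h}_t$ be the vectors $\partial_\x g_{\pi,d}$ and
$\nabla_\y g_{\pi,d}$ of round $t$. Let $\bar{\mathbf{p}}_t$ and $\bar{\mathbf{h}}_t$ be their
expectations given the earlier rounds. These are a subgradient of $g(\cdot,\y^{(t)})$ at
$\x^{(t)}$ and a supergradient of $g(\x^{(t)},\cdot)$ at $\y^{(t)}$. Put
$\bar\x=\frac1T\sum_t\x^{(t)}$. For all $\x\in\Delta_r$ and $\y\in\Delta_k$, convexity and
concavity give
\begin{align*}
T\bigl(g(\bar\x,\y)-g(\x,\bar\y)\bigr)
&\leq\sum_t\bigl(g(\x^{(t)},\y)-g(\x,\y^{(t)})\bigr)\\
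&\leq\sum_t\langle\bar{\mathbf{p}}_t,\x^{(t)}-\x\rangle
+\sum_t\langle\bar{\mathbf{h}}_t,\y-\y^{(t)}\rangle.
\end{align*}
The two sums are affine in $\x$ and $\y$, so it suffices to bound them at the $2N$ vertices of the
two simplices.

Fix a vertex $\x$. Each term $\langle\mathbf{p}_t,\x^{(t)}-\x\rangle$ lies in $[-r,r]$. By the
Azuma--Hoeffding inequality, except with probability $\delta/(2N)$,
\[\sum_t\langle\bar{\mathbf{p}}_t-\mathbf{p}_t,\x^{(t)}-\x\rangle\leq r\sqrt{2T\ln(2N/\delta)}.\]
Adding the bound of Theorem~\ref{thm:hedge}, the first sum is at most $3r\sqrt{T\ln(2N/\delta)}$.
The second sum is bounded in the same way, with $k$ in place of $r$.

By the choice of $T$, with probability at least $1-\delta$,
\[\min_{\x\in\Delta_r}g(\x,\bar\y)\geq\max_{\y\in\Delta_k}g(\bar\x,\y)-\epsilon
\geq\val(g)-\epsilon.\]
Every $\x\in\mathcal{X}$ lies coordinatewise below a point of $\Delta_r$, and $g$ is nonincreasing
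in $\x$. Lemma~\ref{lem:round} completes the proof. \qed

\section{Proofs of Lemmas~\ref{lem:upper} and~\ref{lem:lower}}\label{app:copy}
\paragraph{Proof of Lemma~\ref{lem:upper}.}
Let $\y_0,\y_1,\ldots,\y_{q+1}$ be independent draws from $\mu$. The max player plays $\y_0$. The
min player plays all seeds of $\y_1,\ldots,\y_q$, together with a uniformly random subset of
$\theta k=r-qk$ of the $k$ seeds of $\y_{q+1}$. This is a mixed strategy with $r$ seeds, so
$\Safe(\mu)$ is at most the max player's influence against it.

Fix $\pi$, and give times to all seeds of all $q+2$ draws as in Appendix~\ref{app:round}. Let
$\tau_j$ be the earliest time in $\y_j$. The $\tau_j$ are independent and identically distributed.
Hence, for every $h\leq q+2$, the probability that $\tau_0$ is strictly smaller than all of
$\tau_1,\ldots,\tau_{h-1}$ is at most $1/h$.

Designate an earliest seed of $\y_{q+1}$. It is kept with probability $\theta$, independently of
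all the times. The max player can win the list only if $\tau_0<\tau_1,\ldots,\tau_q$. If the
designated seed is kept, she also needs $\tau_0<\tau_{q+1}$. So she wins with probability at most
$(1-\theta)/(q+1)+\theta/(q+2)=\sigma$. She also needs a seed on $\pi$, and by Markov's inequality
this has probability at most $\y^*(\pi)$. \qed

\paragraph{Proof of Lemma~\ref{lem:lower}.}
Let $\y=\alpha\x+\beta\y^*$, and put $L=R(X(m))\in[0,1]$ and $\kappa=(1-d)e^{-\beta\y^*(\pi)}$.
Then $Y(t)\geq\alpha R(X(t))$ for all $t$, and $Y(m)\geq\alpha L+\beta\y^*(\pi)$. The function
$R(X(t))$ is continuous and nondecreasing, and runs from $0$ to $L$. Therefore \eqref{eq:g2} gives
\[1-g_{\pi,d}(\x,\y)\leq\int_0^Le^{-\alpha v}\,\mathrm{d}v+\kappa(1-L)e^{-\alpha L}=:H(L).\]
We have
\[H'(L)=e^{-\alpha L}\bigl(1-\kappa-\alpha\kappa(1-L)\bigr).\]
The second factor is nondecreasing in $L$, so $H'$ can change sign only from negative to positive.
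Hence the maximum of $H$ on $[0,1]$ is at an endpoint. Finally, $H(0)=\kappa$ and
$H(1)=1-\psi(\alpha)$. \qed

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:share} and~\ref{thm:general}}\label{app:main}
We run Algorithm~\ref{alg:main} with accuracy $\epsilon/(2n(r+1))$ and failure probability
$\delta/2$. By \eqref{eq:floor}, its additive error is then at most each of $\epsilon/2$,
$\epsilon\OPT$, $\epsilon\val(u)$ and $\epsilon\,C(\x,\mu)$. We use the inequalities
\begin{equation}\label{eq:elem}
1-e^{-v}\geq\frac{v}{1+v},\qquad\psi(2v)\geq\frac{v}{1+v}\qquad(v>0).
\end{equation}
They are rearrangements of $e^v\geq1+v$ and $\tanh v\leq v$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Replace every default by $0$, so that $u=I$. By monotonicity, some optimal strategy always uses
$k$ seeds. Let $\y^*$ be its mean, and set
\[\beta=\frac1{1+2\sigma\rho},\qquad\alpha=2\sigma\beta.\]
Then $\alpha\rho+\beta=1$, so $\alpha\x+\beta\y^*\in\Delta_k$ for every $\x\in\Delta_r$. Write
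$v_\pi=\min\{\sigma,\y^*(\pi)\}$. Lemma~\ref{lem:lower} and \eqref{eq:elem} give
\[g_{\pi,0}(\x,\alpha\x+\beta\y^*)
\geq\min\Bigl\{\frac{\beta\sigma}{1+\beta\sigma},\frac{\beta v_\pi}{1+\beta v_\pi}\Bigr\}
\geq\frac{\beta v_\pi}{1+\beta\sigma}=\frac{v_\pi}{1+\sigma(1+2\rho)}.\]
Average over $\pi$ and apply Lemma~\ref{lem:upper}. Since $\x\in\Delta_r$ was arbitrary,
\[\val(g)=\min_\x\max_\y g(\x,\y)\geq\frac{\OPT}{1+\sigma(1+2\rho)}.\]
By the inequality of arithmetic and geometric means,
\[\sigma(1+2\rho)=\frac{2(q+2-\theta)(q+\theta+\frac12)}{(q+1)(q+2)}
\leq\frac{2(q+\frac54)^2}{(q+1)(q+2)}\leq2.\]
So $\val(g)\geq\OPT/3$. If $k=r$, then $\rho=1$ and $\sigma=1/2$, so $\val(g)\geq\frac25\OPT$.
Now apply Proposition~\ref{pro:learn}. \qed

\paragraph{Proof of Theorem~\ref{thm:share}.}
Let $\lambda=k/r$, and replace every default by $\psi(\lambda)$. The payoff becomes
$I+\psi(\lambda)(1-C)$. Lemma~\ref{lem:lower} with $\alpha=\lambda$ and $\beta=0$ gives
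$g(\x,\lambda\x)\geq\psi(\lambda)$ for all $\x\in\Delta_r$. Hence $\val(g)\geq\psi(\lambda)$. By
Proposition~\ref{pro:learn}, for all $\x\in\mathcal{X}$,
\[I(\x,\mu)+\psi(\lambda)\bigl(1-C(\x,\mu)\bigr)\geq\psi(\lambda)-\epsilon\,C(\x,\mu).\]
This rearranges to $I(\x,\mu)\geq(\psi(\lambda)-\epsilon)\,C(\x,\mu)$. \qed

\paragraph{Proof of Theorem~\ref{thm:general}.}
Obtain $\mu$ by running the algorithm with the given defaults. Obtain $\nu$ by running it with the
players exchanged and $d$ replaced by $1-d$. In the exchanged game the payoff is $1-u$ and the
surrogate is $1-g^{PR}$, where $g^{PR}=\E[g^{PR}_{\pi,d}]$. By Proposition~\ref{pro:learn}, the
duality gap is at most $\val(g^{PR})-\val(g)+\epsilon$.

We have $P(v)\geq(1-1/e)R(v)$ for all $v\geq0$. In the definition of $g^{RF'}_{\pi,d}$, the
conditional expectation of $W$ is $F'(Y(t))$ given $\tau=t<\infty$, and it is $d+(1-d)F'(Y(m))$
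given $\tau=\infty$. This proves the first inequality below, and exchanging the players proves the
second:
\[g^{RP}_{\pi,d}\geq(1-1/e)\,g^{RR}_{\pi,d},\qquad
1-g^{PR}_{\pi,d}\geq(1-1/e)\,(1-g^{RR}_{\pi,d}).\]
Adding them gives $g^{PR}-g\leq1/e$ at every point. Hence $\val(g^{PR})-\val(g)\leq1/e$.

For the multiplicative bound, let $\y^*\in\Delta_k$ be the mean of an optimal strategy for $u$.
Put $v=d+(1-d)\min\{1,\y^*(\pi)\}\leq1$. Playing this strategy against $\x=\mathbf{0}$ shows that
$\val(u)\leq\E[v]$. Take $\beta=1/(1+2\rho)$ and $\alpha=2\beta$, so that $\alpha\rho+\beta=1$. By
\eqref{eq:elem}, both terms of the minimum in Lemma~\ref{lem:lower} are at least
$v\beta/(1+\beta)=v/(2+2\rho)$. Hence $\val(g)\geq\frac{k}{2(k+r)}\val(u)$, and
Proposition~\ref{pro:learn} applies. \qed

\section{Proof of Proposition~\ref{pro:sets}}\label{app:sets}
Replace both simplices by $\Delta_k\cap[0,1]^A$. Three steps need to be checked.

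\emph{Rounding.} Let $\mu_\y$ be Srinivasan's distribution~\cite{srinivasan} on $k$-subsets. It
can be sampled in polynomial time, and it misses any given set $S$ with probability at most
$\prod_{a\in S}(1-y_a)$. Draw the max player's time for every target before drawing her subset.
The targets with time at most $t$ form a random set that contains each $a$ independently with
probability $c_a(t)$. Therefore $\Pr[\tau'>t]\leq\prod_a(1-c_a(t)y_a)\leq e^{-Y(t)}$, and
Lemma~\ref{lem:round} holds.

\emph{Learning.} Use projected gradient steps, which have regret $O(N\sqrt T)$
here~\cite{zinkevich}. The union bound in Appendix~\ref{app:learn} now runs over at most $2^N$
vertices per player. So a polynomial number of rounds still suffices.

\emph{Imitation.} Since $q=1$ and $\theta=0$, the min player in Lemma~\ref{lem:upper} plays a
single draw from $\mu$, which is a legal subset. Since $\rho=1$, every use of
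Lemma~\ref{lem:lower} has $\alpha+\beta=1$. So $\alpha\x+\beta\y^*$ lies in
$\Delta_k\cap[0,1]^A$. \qed

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
Let $K=k+r$. There are at most $(2N+1)^K$ pairs of allocations on $A$ with at most $K$ seeds in
total. Sample $M\geq4K/\xi$ lists. By Hoeffding's inequality and a union bound, a polynomial $M$
suffices for the empirical influence to be within $\xi/4$ of $I$ on all these pairs, with
probability at least $1-\xi$.

We build one gadget for each sampled list $(a_1,\ldots,a_m)$. All gadgets have the same number of
\emph{leaves}. This number is chosen so that the leaves form at least a $1-\xi/4$ fraction of all
nodes.

\emph{Cascade game.} Each $a\in A$ is a node with no incoming edges, and all edges are live with
probability $1$. A gadget has a hub, with an edge to each of its leaves. For each $j$, it also has
a path of $jD$ edges from $a_j$ to the hub, through new nodes, where $D=\lceil16N^2/\xi\rceil$.
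The delay of this path has mean and variance $jD\leq ND$. By Chebyshev's inequality, with
probability at least $1-4N^2/D\geq1-\xi/4$, all $m$ delays differ from their means by less than
$D/2$. In that case the leaves are reached from $a_1,\ldots,a_m$ in this order, and from no other
node of $A$.

\emph{Opinion game.} A gadget has new nodes $v_1,\ldots,v_{m+1}$. Each leaf puts weight $1$ on
$v_1$, each $v_j$ with $j\leq m$ puts weight $1$ on $v_{j+1}$, and $v_{m+1}$ puts weight $1$ on
itself. All other weights in the gadget are $0$. For $j\leq m$, node $v_j$ belongs to target
$a_j$. Each target of $A$ also gets one isolated node with self-weight $1$, so that it is
nonempty. All remaining nodes are singleton targets. A walk from a leaf meets exactly the targets
$a_1,\ldots,a_m$ of $A$, in this order.

In both games, each target outside $A$ lies in one gadget and affects no other. So at most a
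fraction $K/M\leq\xi/4$ of the gadgets have a seed on such a target. The error thus has four
sources: sampling, non-leaf nodes, these gadgets, and misordered delays. Each contributes at most
$\xi/4$. \qed

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
The scaled influence $\hat I$ is $r$ times the expected weight of the lists that the max player
wins.

\paragraph{Part (i).}
Under $\x^*$, the layer $L_i$ always contains exactly one seed of the min player, and she has no
seeds outside $A_i$. Consider each possible position of the max player's seed.

A target $a\in A_j$ is on the main list with probability $1/r$. Given this, it wins with
probability $1/2$. Indeed, if $j\neq i$, the layers $L_j$ and $L_i$ come in random order. If
$j=i$, then $a$ either carries the min player's seed or is in random order with the target that
does. The signal lists have total weight $J/r$, and each contains $a$ with probability at most
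$1/r$. So $a$ earns at most $1/2+J/r$.

A target $b\in B_j$ earns $1/2$ from its private list. It earns nothing from the main list, where
it follows $L_i$. The only other list that contains $b$ is the $j$th signal list. If $j\neq i$,
then $b$ follows $L_i$ there too, and earns nothing. If $j=i$, it earns $1$. Averaging over $\mu$
proves (i).

\paragraph{Part (ii).}
Let the max player choose a uniformly random $b\in B_i$, and fix $\x\in\mathcal{X}$. By
monotonicity, we may assume that $\x$ has exactly $r$ seeds. Suppose that it has $h_0$ seeds on
$A_i$, $h$ seeds on $B$, and $\beta_jr$ seeds on $A_j$ for each $j\neq i$. With
$\beta=\sum_{j\neq i}\beta_j\leq1$, we have $h_0+h+\beta r=r$.

Let $Q$ be the probability that no layer $L_j$ with $j\neq i$ contains a seed. The layers are
independent and these systems are $\gamma$-poor, so
\[Q\geq\prod_{j\neq i}(e^{-\beta_j}-\gamma)\geq e^{-\beta}(1-e\gamma)^J
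\geq e^{-\beta}(1-3J\gamma).\]
Independently, $L_i$ contains no seed with probability at least $1-h_0/r=(h+\beta r)/r$.

Suppose that $x_b=0$. In a random order of $B$, or of $B_i$, the target $b$ precedes all of the
min player's seeds with probability at least $1/(h+1)$. So the private list, the $i$th signal list
and the main list together give $b$ a scaled influence of at least
\[\frac12+\frac{Q}{h+1}+\frac{Q\,(h+\beta r)}{h+1}
=\frac12+Q\Bigl(1+\frac{\beta r}{h+1}\Bigr).\]
Since $h+1\leq r+1-\beta r$,
\[1+\frac{\beta r}{h+1}\geq\Bigl(1-\frac{\beta r}{r+1}\Bigr)^{-1}\geq e^{\beta r/(r+1)}
\geq e^{\beta}\Bigl(1-\frac1r\Bigr).\]
Thus $b$ earns at least $3/2-3J\gamma-1/r$. Finally, $x_b=0$ holds with probability at least
$1-1/r$, because $|B_i|=r^2$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
In each part we may assume that $\epsilon$ is a sufficiently small rational. To \emph{run a player
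on a distribution of lists} means to apply Lemma~\ref{lem:embed}, run the player on the resulting
network game, and discard the seeds outside $A$.

\paragraph{Part (a).}
Suppose that an efficient player achieves the ratio $1/3+\epsilon$ when $k=1$. Put
$J=\lceil4/\epsilon\rceil$ and $\gamma=\epsilon/(12J)$. We first give an \emph{elimination
procedure}. It receives $J$ formulas and discards one. If exactly one of them is satisfiable, it
discards that one only with exponentially small probability.

Apply Theorem~\ref{thm:feige} to each formula. Take disjoint copies so that all $J$ systems have
the same parameter $r\geq4(J+5)/\epsilon$. Their size stays polynomial, because $J$ is a constant.
Run the player on the lists of Sect.~\ref{sec:hard}, with $\xi=1/(r^2Z)$.

Suppose that only the $i$th formula is satisfiable, and that the construction of
Lemma~\ref{lem:embed} succeeds. The network game then has maximin influence at least $\OPT-\xi$.
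So the player's restricted strategy $\mu$ satisfies
\[I(\x^*,\mu)\geq(1/3+\epsilon)\OPT-2\xi.\]
Multiply by $rZ$ and use both parts of Lemma~\ref{lem:gadget}. This gives
\[\mu(B_i)\geq\Bigl(\frac13+\epsilon\Bigr)\frac32-3J\gamma-\frac3r-\frac2r-\frac12-\frac Jr
=\frac{3\epsilon}2-3J\gamma-\frac{J+5}r\geq\epsilon.\]
Hence one run returns a target of $B_i$ with probability at least
$(1-\xi)\epsilon\geq\epsilon/2$. Make polynomially many independent runs, and discard an index $j$
for which $B_j$ is hit least often. The frequency of this index is at most $1/J\leq\epsilon/4$. By
Hoeffding's inequality, $j=i$ only with exponentially small probability.

Now let $\varphi$ be a formula with exactly one satisfying assignment. Process its variables in
order, keeping fewer than $J$ distinct assignments to the variables processed so far. At each
step, extend every kept assignment in both ways. While at least $J$ assignments remain, take $J$
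of them, substitute each into $\varphi$, and discard one by the elimination procedure.

At most one of the $J$ restricted formulas is satisfiable. If none is, any discard is harmless.
There are at most $J$ calls per variable, so the satisfying assignment survives with high
probability. We check the surviving assignments at the end, and therefore never accept an
unsatisfiable formula. Valiant and Vazirani~\cite{vv} showed that a randomized polynomial-time
algorithm that accepts uniquely satisfiable formulas with high probability, and never accepts
unsatisfiable ones, implies $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Part (b).}
Take an $r$-system from Theorem~\ref{thm:feige} with $\gamma=\epsilon/4$, copied so that
$k=\lambda r$ is an integer. The targets are $D=\lceil4k/\epsilon\rceil$ clones of each set. A
list consists of all clones of all sets that contain a uniformly random element $\omega$, in
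random order. For $\y\in\mathcal{Y}$, let $n_\omega$ be the number of its seeds on this list, and
define
\[\Phi(\y)=\E_\omega\Bigl[\frac{n_\omega}{n_\omega+1}\Bigr]
=\int_0^1\E_\omega\bigl[1-(1-p)^{n_\omega}\bigr]\,\mathrm{d}p.\]
This number can be computed in polynomial time.

Suppose that the system is $\gamma$-poor. The integrand is the expected fraction of the universe
that is covered when each seed is kept independently with probability $p$. The expected number of
kept seeds is at most $p\lambda r$. By Jensen's inequality, the integrand is at most
$1-e^{-\lambda p}+\gamma$. Hence $\Phi(\y)\leq\psi(\lambda)+\epsilon/4$ for every
$\y\in\mathcal{Y}$.

Suppose instead that the system is perfect. Let the min player seed a uniformly random clone of
each set of a partition. The combined influence is then $1$. Fix $\y$ and $\omega$. With
probability at least $1-k/D$, her clone on the list carries no seed of $\y$. In that case it
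precedes all seeds of $\y$ with probability at least $1/(n_\omega+1)$. So the max player's
influence is at most $\Phi(\y)+\epsilon/4$.

Run a player that secures the share $\psi(\lambda)+\epsilon$, with $\xi=\epsilon/12$. If the
system is perfect and the construction succeeds, its output satisfies
\[\E[\Phi(\y)]\geq(\psi(\lambda)+\epsilon)(1-2\xi)-\xi-\epsilon/4\geq\psi(\lambda)+\epsilon/2.\]
Since $\Phi\leq1$, the event $\Phi(\y)>\psi(\lambda)+\epsilon/4$ then has probability at least
$\epsilon/4$. It never occurs for a $\gamma$-poor system. So $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Part (c).}
Take a $k$-system from Theorem~\ref{thm:feige} with $\gamma=\epsilon/4$, copied so that
$k\geq4/\epsilon$, and let $r=1$. A list consists of the sets that contain a uniformly random
element, in any order. All defaults are $0$, so $u=I$. Use $\xi=\epsilon/8$.

If the system is perfect, then $\OPT\geq1-1/k$, because the min player's seed lies on a $1/k$
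fraction of the lists. In a pair with duality gap at most $1/e-\epsilon$, the max player's
guarantee is within $1/e-\epsilon$ of the value of the game. So when the construction succeeds,
the expected fraction of the universe covered by her restricted output is
\[I(\mathbf{0},\mu)\geq1-1/k-2\xi-(1/e-\epsilon)\geq1-1/e+\epsilon/2.\]
With probability at least $\epsilon/4$, she therefore covers more than $1-1/e+\epsilon/4$. This is
impossible for a $\gamma$-poor system, so again $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
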